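# A Sharp Threshold for Q-Learning with Arbitrary Linear Approximators in Exogenous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

For optimal stopping, Q-learning converges with every linear function approximator. We determine how far this property extends among problems in which a controller moves between finitely many modes, with known transition probabilities, while an uncontrolled finite Markov chain drives the rewards. Every such control structure has a critical discount factor. Below it, Q-learning with one fixed matrix gain converges for every irreducible chain, all rewards and every basis, and its error is at most a constant times the best approximation error. Above it, no method determined by the projected Bellman operator is always correct, even when the Q-function is exactly representable. If the controller can always wait, the critical value equals 1 if and only if, within each communicating class of modes, the controller only sets the speed of a reversible Markov chain. We also compute the critical value for optimal switching among $m$ regimes. For three regimes it is $4\sqrt3-6\approx0.928$.

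## 1 INTRODUCTION

Dynamic programming reduces a sequential decision problem to the computation of a value function. When there are too many states to tabulate this function, a common remedy is to approximate it by a linear combination of basis functions. The basis is then chosen from knowledge of the application, and one would like the weights to be fitted by an algorithm that works for whatever basis is chosen.

Q-learning (Watkins and Dayan, 1992) is not such an algorithm in general. Its iterates can diverge (Baird, 1995), the projected Bellman equation can have no solution (de Farias and Van Roy, 2000), and exact representability of the Q-function does not remove the difficulty (Mehta and Meyn, 2026). Melo, Meyn, and Ribeiro (2008), Lee and He (2019), and Lee and Lim (2026) give conditions for convergence that involve the basis. Regularized variants converge more widely, at the price of a bias (Zhang, Yao, and Whiteson, 2021).

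Tsitsiklis and Van Roy (1997) found an exception. For optimal stopping, Q-learning converges with every basis, and its error is at most a constant times that of the best approximation. They offered this as a first step toward a wider theory, and later extended it to stopping games (Tsitsiklis and Van Roy, 1999). Subsequent work has produced faster algorithms and finite-time bounds for stopping (Choi and Van Roy, 2006; Bhandari, Russo, and Singal, 2018; Chen et al., 2019). Related regression methods are used for richer problems such as optimal switching (Carmona and Ludkovski, 2008). To our knowledge, it has remained open which problems share the guarantee.

In this paper we answer that question for finite control structures in an environment that the controller cannot influence, with guarantees required to hold for all environments and rewards. Each structure has a critical discount factor (Theorem 1). Below it, a single gain matrix makes Q-learning converge with every basis. Above it, two exactly representable problems can have the same projected Bellman operator and no optimal policy in common. Among structures that allow waiting, those with critical value 1 are characterized by detailed balance (Theorem 2). For optimal switching the critical value has a closed form (Theorem 3). Finally, for storage problems with concave rewards, a modified update converges at every discount factor (Theorem 4).

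Several ingredients are borrowed. Projected equations were treated as monotone equations by Bertsekas (2011), and Kolter (2011) used a matrix inequality to reweight temporal differences for a given basis. Our converse uses the concatenation argument behind the lossless S-procedure of Megretski and Treil (1993), together with cyclic monotonicity (Rockafellar, 1966). Dirichlet forms appear in the analysis of policy evaluation on reversible chains by Ollivier (2018). Here the simulated chain need not be reversible. Reversibility concerns the controlled part, and it is necessary as well as sufficient.

## 2 CONTROL IN AN EXOGENOUS ENVIRONMENT

A *control structure* consists of modes $1,\dots,m$, a finite action set $U(i)$ for each mode, and a vector $p_{iu}\in\mathbb R^m$ for each $u\in U(i)$. The entries of $p_{iu}$ are nonnegative and sum to at most one. Action $u$ leads to mode $j$ with probability $p_{iu}(j)$ and terminates the process with the remaining probability. We write $\delta_i$ for the $i$th unit vector. An action with $p_{iu}=\delta_i$ is called *waiting*.

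An *environment* is an irreducible Markov chain $x_0,x_1,\dots$ on a finite set $S$, with transition matrix $P$ and invariant distribution $\pi$. It evolves independently of modes and actions.

At time $t$, the controller sees $x_t$ and its mode $i$, chooses $u$, and receives $G(x_t,i,u)$. If it lands in mode $j$, it also receives $g(x_t,j)$. Both rewards are discounted by $\alpha^t$, where $0<\alpha<1$. We allow $G(x,i,u)=-\infty$, meaning that $u$ is unavailable, provided some action is available at each $(x,i)$. All other rewards are real.

We regard $g$ and Q-functions as maps from $S$ to $\mathbb R^m$, and use a prime for transposition. Define

$$
T_y(q)_i=\max_{u\in U(i)}\big[G(y,i,u)+p_{iu}'q\big],\qquad
(FQ)(x)=g(x)+\alpha\sum_y P_{xy}T_y(Q(y)).
$$

The Q-function $Q^*$ is the unique fixed point of $F$. A policy is *greedy* for $Q$ if at each $(x,i)$ it chooses an action attaining $T_x(Q(x))_i$. The optimal actions are those greedy for $Q^*$. Optimal stopping is the case $m=1$, with one waiting action and one terminating action.

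Let $\mathcal A$ be the set of $m\times m$ matrices whose $i$th row is $p_{iu}'$ for some $u\in U(i)$, for each $i$. For any $y,q,\bar q$,

$$
T_y(q)-T_y(\bar q)=A(q-\bar q)\quad\text{for some }A\in\operatorname{conv}\mathcal A. \tag{1}
$$

Indeed, the $i$th component lies between $p_{i\bar u}'(q-\bar q)$ and $p_{iu}'(q-\bar q)$, where $\bar u$ and $u$ are maximizers for $\bar q$ and $q$.

We write $|\cdot|$ for the Euclidean norm, and put $\langle Q,\bar Q\rangle=\sum_x\pi(x)Q(x)'\bar Q(x)$ and $\|Q\|^2=\langle Q,Q\rangle$. For symmetric positive definite $W$, we put $\|Q\|_W^2=\langle Q,WQ\rangle$. Since $|Av|\le\sqrt m\,|v|$, Jensen's inequality and invariance of $\pi$ give $\|FQ-F\bar Q\|\le\sqrt m\,\|Q-\bar Q\|$.

## 3 APPROXIMATING THE Q-FUNCTION

### 3.1 LINEAR FUNCTION APPROXIMATORS

A *basis* is a finite, linearly independent family of functions from $S$ to $\mathbb R^m$. Their values at $x$ form the columns of a matrix $\Phi(x)$, and the approximation with weights $r$ is $(\Phi r)(x)=\Phi(x)r$.

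Usually the same scalar functions of $x$ are used in all modes, each mode having its own weights. We call this a *common basis*. The approximation is then $R\phi(x)$, where $\phi(x)\in\mathbb R^K$ and $R$ is an $m\times K$ matrix.

Let $\Pi$ be the orthogonal projection onto the span of the basis. The *projected Bellman equation* is

$$
Q=\Pi FQ. \tag{2}
$$

### 3.2 THE APPROXIMATION ALGORITHM

The algorithm follows one trajectory of the environment. It knows the control structure, but not $P$. At each step it forms the temporal differences of all modes and multiplies them by a fixed $m\times m$ *gain* $W$:

$$
\begin{aligned}
d_t&=g(x_t)+\alpha T_{x_{t+1}}\big(\Phi(x_{t+1})r_t\big)-\Phi(x_t)r_t,\\
r_{t+1}&=r_t+\gamma_t\,\Phi(x_t)'Wd_t .
\end{aligned} \tag{3}
$$

Throughout, the step sizes are deterministic, positive and nonincreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The initial weights are arbitrary.

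We call the case $W=I$ *plain Q-learning*. For optimal stopping it is the algorithm of Tsitsiklis and Van Roy (1997). With a common basis, (3) reads $R_{t+1}=R_t+\gamma_tWd_t\phi(x_t)'$. In that case, for every invertible $W$, the steady-state mean step vanishes exactly at the solutions of (2).

### 3.3 THE CRITICAL DISCOUNT FACTOR

Let $\beta>0$. A matrix $W$ is a *$\beta$-multiplier* for a family of square matrices if $W+W'$ is positive definite and

$$
\beta\sum_{t=1}^{N-1}v_t'WA_tv_{t+1}\le\sum_{t=1}^Nv_t'Wv_t \tag{4}
$$

for all $N$, all vectors $v_t$, and all $A_t$ in the family. Such a $W$ is invertible, and it remains a multiplier when $\beta$ is decreased. Since (4) is affine in each $A_t$, it extends to the convex hull of the family. We do not require $W$ to be symmetric.

The *critical discount factor* of a control structure is

$$
\alpha_c=\sup\{\beta\in(0,1]:\ \mathcal A\text{ has a }\beta\text{-multiplier}\}.
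$$

Taking $W=I$ shows that $\alpha_c\ge1/\sqrt m$.

This number can be approximated by semidefinite programming. Let $\alpha_N$ be the supremum obtained by imposing (4) only for one length $N$. For fixed $\beta$, this is a finite system of linear matrix inequalities in $W$. Summing these inequalities over all windows of a sequence padded with zeros gives $(1-1/N)\alpha_N\le\alpha_c\le\alpha_N$.

### 3.4 CONVERGENCE THEOREMS

**Theorem 1** *Fix a control structure and a discount factor $\alpha$.*

*(a) Suppose $\alpha<\alpha_c$, and let $W$ be a $\beta$-multiplier for $\mathcal A$ with $\beta>\alpha$. There is a constant $\kappa$ such that, for every environment, all rewards and every basis, the iteration (3) converges with probability 1 to a deterministic limit $r^*$, and*

$$
\|\Phi r^*-Q^*\|\le\kappa\min_r\|\Phi r-Q^*\|. \tag{5}
$$

*When $x_0\sim\pi$, a policy greedy for $\Phi r^*$ loses at most $2\|\Phi r^*-Q^*\|/(1-\alpha)$ in expected reward. If the basis is common, $\Phi r^*$ is the only solution of (2). If in addition $W$ is symmetric, plain Q-learning converges to the same limit.*

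*(b) Suppose $\alpha>\alpha_c$. There are an aperiodic environment, a common basis containing the constant function, and two problems with finite rewards that differ only in $g$, with the following properties. Both Q-functions lie in the span of the basis, the two operators $\Pi F$ are identical, and no policy is optimal for both problems. In each problem, (2) has a solution none of whose greedy policies is optimal.*

*(c) Suppose $\alpha>\alpha_c$. With the same environment and basis, there is a problem, with some actions unavailable, for which (2) has no solution. For every invertible gain, the iterates of (3) are then unbounded with probability 1.*

Part (b) applies to every method whose answer is determined by the basis, the environment and $\Pi F$. Examples are projected value iteration, its regularized versions, and minimization of the projected Bellman residual. None of them can be correct on both problems.

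We next describe the structures with $\alpha_c=1$. Draw an arc from $i$ to $j$ when $p_{iu}(j)>0$ for some $u$, and call the strongly connected components *classes*. We say that the structure is *reversible* if each class $C$ has a substochastic matrix $M$ with zero diagonal, and positive weights $\lambda_i$, such that

$$
\lambda_iM_{ij}=\lambda_jM_{ji},\qquad
p_{iu}(j)=(1-\theta_{iu})\delta_i(j)+\theta_{iu}M_{ij} \tag{6}
$$

for all $i,j\in C$ and $u\in U(i)$, with some $\theta_{iu}\in[0,1]$. Within a class, an action thus selects only the probability of taking one step of a reversible chain. Its destination on leaving the class is unrestricted. A class with one mode always satisfies (6), with $M=0$. We write $\Lambda=\operatorname{diag}(\lambda_i)$.

**Theorem 2** *Suppose that every mode has a waiting action. The following are equivalent:*

*(a) The structure is reversible.*

*(b) $\alpha_c=1$.*

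*(c) Plain Q-learning converges with probability 1 for every $\alpha<1$, every environment, all rewards (unavailable actions allowed) and every common basis.*

*(d) Equation (2) has at most one solution for every $\alpha<1$, every environment, all finite rewards and every common basis.*

*In this case Theorem 1(a) holds with a symmetric gain and $\kappa=\kappa_0(1-\alpha)^{1/2-m}$, where $\kappa_0$ depends only on the structure. If there is a single class and $M$ is not stochastic, the gain $W=\Lambda(I-M)$ gives, for every basis and any number of modes,*

$$
\|\Phi r^*-Q^*\|_W\le\frac{1}{\sqrt{1-\alpha^2}}\min_r\|\Phi r-Q^*\|_W. \tag{7}
$$

Reversible structures include multiple stopping, any finite sequence of irreversible decisions, and switching between two regimes. They also include any random walk on a weighted undirected graph that the controller can pause and resume.

For deterministic actions with waiting, (6) says that each class is either a single mode or a pair with no exit. Thus plain Q-learning always converges for a mine that can be opened and closed. The guarantee is lost for $\alpha$ near 1 once the mine can also be abandoned, as in the model of Brennan and Schwartz (1985).

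**Theorem 3** *Consider optimal switching among $m\ge2$ regimes: from each mode the controller can move to any mode, and there is no termination. Then*

$$
\alpha_c=\frac{2}{1+\sqrt{2\lfloor m^2/4\rfloor/m}}.
$$

*For $\alpha<\alpha_c$, plain Q-learning converges with probability 1 and satisfies (5) for every environment, all rewards and every common basis.*

The values for $m=2,3,4$ are $1$, $4\sqrt3-6$ and $2\sqrt2-2$.

These thresholds concern arbitrary rewards. Restricting the rewards can make a different update possible, as we show for storage problems.

Let the modes be inventory levels $0,\dots,m$. At state $y$ the controller withdraws an integer amount $k\in[-a_y,b_y]$, keeping the level in range, and earns $G(y,k)$. Here $a_y$ and $b_y$ are nonnegative integers. For $v\in\mathbb R^m$, sort the entries of $v$ together with the $a_y+b_y$ increments of $G(y,\cdot)$ in decreasing order. Let $\hat T_y(v)$ consist of entries $a_y+1,\dots,a_y+m$ of the sorted list. Write $(\Delta q)_j=q_j-q_{j-1}$.

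**Theorem 4** *In the storage problem, suppose that $G(y,\cdot)$ is finite and concave on $[-a_y,b_y]$, and that $g(x,\cdot)$ is concave. Run (3) with $W=I$, replacing $T$ by $\hat T$ and $g$ by $\Delta g$. For every $\alpha<1$, every environment and every basis, the iterates converge with probability 1 to a limit $r^*$ with*

$$
\|\Phi r^*-\Delta Q^*\|\le\frac1{\sqrt{1-\alpha^2}}\min_r\|\Phi r-\Delta Q^*\|.
$$

Learning marginal values of storage goes back to work with lookup tables, such as Nascimento and Powell (2013).

## 4 PROOFS

### 4.1 STOCHASTIC APPROXIMATION

We start with a standard lemma, proved by the Poisson equation method (Benveniste, Métivier, and Priouret, 1990). We will apply it to the chain $z_t=(x_t,x_{t+1})$.

**Lemma 1** *Let $z_t$ be a finite irreducible Markov chain, let $h(z,r)$ be Lipschitz in $r$, and let $\bar h(r)$ be its steady-state mean. Let $r_{t+1}=r_t+\gamma_th(z_t,r_t)$.*

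*(a) If $(r-r^*)\cdot\bar h(r)\le-c|r-r^*|^2$ for all $r$, for some inner product and some $c>0$, then $r_t\to r^*$ with probability 1.*

*(b) If a linear functional $\zeta$ satisfies $\zeta(\bar h(r))=c>0$ for all $r$, then $r_t$ is unbounded with probability 1.*

*Proof.* The Poisson equation

$$
w(z,r)-E[w(z_1,r)\mid z_0=z]=h(z,r)-\bar h(r)
$$

has a solution obtained by applying a fixed matrix to $h(\cdot,r)$. This solution is Lipschitz in $r$. The numbers $\eta_t=\gamma_t^2+\gamma_t-\gamma_{t+1}$ are summable.

For (a), take $r^*=0$ and put $Y_t=1+|r_t|^2+2\gamma_t\,r_t\cdot w(z_t,r_t)$. Beyond a deterministic time, $Y_t$ is within a factor 2 of $1+|r_t|^2$. Expanding and using the Poisson equation gives

$$
E[Y_{t+1}\mid z_0,\dots,z_t]\le(1+O(\eta_t))Y_t-2c\gamma_t|r_t|^2 .
$$

By the almost-supermartingale theorem of Robbins and Siegmund (1971), $Y_t$ converges and $\sum\gamma_t|r_t|^2<\infty$, with probability 1. Hence $|r_t|$ converges, and its limit is zero.

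For (b), put $Y_t=\zeta(r_t+\gamma_tw(z_t,r_t))$. Its increment is $c\gamma_t+O(\eta_t(1+|r_t|))$ plus a martingale difference of size $O(\gamma_t(1+|r_t|))$. On the event that $r_t$ is bounded, the conditional variances are summable, so the martingale converges almost surely. Then $Y_t\to\infty$, which contradicts boundedness. ∎

### 4.2 BELOW THE THRESHOLD

We prove Theorem 1(a). Take any $Q,\bar Q$ and put $e=Q-\bar Q$. By (1), $T_y(Q(y))-T_y(\bar Q(y))=A(y)e(y)$ with $A(y)\in\operatorname{conv}\mathcal A$.

Apply (4) along a stationary trajectory, with $v_t=e(x_t)$ and $A_t=A(x_{t+1})$. Taking expectations, dividing by $N$ and letting $N\to\infty$ gives

$$
\beta E[e(x_0)'WA(x_1)e(x_1)]\le\langle e,We\rangle.
$$

If $\omega>0$ is the least eigenvalue of $(W+W')/2$, it follows that

$$
\big\langle e,\,W\big(e-(FQ-F\bar Q)\big)\big\rangle\ge(1-\alpha/\beta)\,\omega\,\|e\|^2. \tag{8}
$$

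The mean step of (3) is $\bar h(r)=\sum_x\pi(x)\Phi(x)'W(F\Phi r-\Phi r)(x)$. By (8) and linear independence,

$$
(r-\bar r)'(\bar h(r)-\bar h(\bar r))\le-c|r-\bar r|^2
$$

for some $c>0$. Since $\bar h$ is Lipschitz, $r\mapsto r+\gamma\bar h(r)$ is a contraction for small $\gamma>0$. So $\bar h$ has a unique zero $r^*$, and Lemma 1(a) gives convergence. For a common basis, the zeros of $\bar h$ are the solutions of (2).

If the basis is common and $W$ is symmetric, give the weight matrices the inner product $\operatorname{tr}(R'W\bar R)$. The step of plain Q-learning is $d_t\phi(x_t)'$, and its inner product with $R-R^*$ is $((R-R^*)\phi(x_t))'Wd_t$. Its mean step vanishes at $R^*$, so (8) and Lemma 1(a) apply again.

For the error bound, let $\hat Q=\Phi r^*$ and $e=\hat Q-Q^*$. Then $\hat Q-F\hat Q=e-(F\hat Q-FQ^*)$, and $W(\hat Q-F\hat Q)$ is orthogonal to the basis. For every $r$,

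$$
\begin{aligned}
(1-\alpha/\beta)\omega\|e\|^2
&\le\langle e,W(\hat Q-F\hat Q)\rangle\\
&=\langle\Phi r-Q^*,W(\hat Q-F\hat Q)\rangle\\
&\le(1+\sqrt m)\,|W|\,\|\Phi r-Q^*\|\,\|e\|,
\end{aligned}
$$

where $|W|$ is the operator norm. This is (5).

Finally, an action greedy for $\hat Q$ falls short of the maximum in $T_x(Q^*(x))_i$ by at most $2|e(x)|$. The loss of a policy is the expected discounted sum of these shortfalls. Since $x_t\sim\pi$ under every policy, the loss is at most $2\|e\|/(1-\alpha)$. ∎

### 4.3 A THEOREM OF THE ALTERNATIVE

A family $\mathcal B$ of $d\times d$ matrices is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^d$.

**Lemma 2** *Let $\mathcal B$ be irreducible and let $\beta>0$.*

*(a) Every nonzero $W$ satisfying (4) for $\mathcal B$ is a $\beta$-multiplier.*

*(b) If $\mathcal B$ has no $\beta$-multiplier, there are $B_t\in\mathcal B$ and vectors $v_1,\dots,v_N$, not all zero and with $v_N=0$, such that*

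$$
\sum_{t=1}^{N-1}(v_t-\beta B_tv_{t+1})v_t'=0. \tag{9}
$$

*Proof.* (a) The case $N=1$ of (4) shows that $W+W'$ is positive semidefinite. Its kernel $Z=\{z:z'Wz=0\}$ contains $\ker W$.

For $z\in Z$, apply (4) to the pair $(v,sz)$. This gives $\beta s\,v'WBz\le v'Wv$ for all real $s$ and all $v$, so $WBz=0$. Thus $BZ\subset\ker W\subset Z$ for every $B\in\mathcal B$, and $Z$ is $\{0\}$ or $\mathbb R^d$.

Suppose $Z=\mathbb R^d$. Then $W$ is skew-symmetric and nonzero, so $d\ge2$. The proper subspace $\ker W$ contains the range of every $B$, so it is invariant and must be $\{0\}$. Hence every $B$ is zero, which contradicts irreducibility in dimension $d\ge2$.

(b) Consider the set of left sides of (9), over all sequences that are not identically zero and end in zero. It is closed under multiplication by positive scalars. It is also closed under addition, because sequences can be concatenated. It is therefore convex.

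If it did not contain zero, separation would give $W\ne0$ with $\operatorname{tr}(WX)\ge0$ for every $X$ in the set. This inequality is (4), and part (a) would supply a multiplier. ∎

A *triangular form* of $\mathcal A$ is a choice of coordinates in which all its members are block upper triangular. The diagonal blocks in one position constitute a *block family*. A maximal chain of invariant subspaces gives a triangular form in which every block family is irreducible.

**Lemma 3** *If every block family of some triangular form has a $\beta$-multiplier, then $\mathcal A$ has a $\bar\beta$-multiplier for each $\bar\beta<\beta$. It can be taken symmetric if the block multipliers are symmetric.*

*Proof.* If $\tilde W$ is a multiplier for $L\mathcal AL^{-1}$, then $L'\tilde WL$ is one for $\mathcal A$. We may therefore change coordinates. Rescaling successive blocks by successive powers of $\epsilon$ makes all off-diagonal blocks $O(\epsilon)$ and leaves the diagonal blocks unchanged.

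Let $\tilde W$ be block diagonal, with the given multipliers as its blocks. Then

$$
\bar\beta\sum v_t'\tilde WA_tv_{t+1}\le\frac{\bar\beta}{\beta}\sum v_t'\tilde Wv_t+O(\epsilon)\sum|v_t|^2 ,
$$

uniformly over sequences. A small enough $\epsilon$ gives (4). ∎

### 4.4 ABOVE THE THRESHOLD

**Lemma 4** *Suppose that, in some triangular form, an irreducible block family has no $\beta$-multiplier. Then the conclusions of Theorem 1(b) and (c) hold for every $\alpha\in(\beta,1)$. Consequently $\alpha_c\le\beta$.*

*Proof.* Take a sequence satisfying (9), and choose $B_N$ arbitrarily. Choose $A_t\in\mathcal A$ with diagonal block $B_t$. Extend the indices to the integers modulo $2N$ by

$$
v_{t+N}=-v_t,\qquad A_{t+N}=A_t,\qquad B_{t+N}=B_t.
$$

The sum in (9), taken over the whole cycle, is still zero.

Let $\mathcal F_0$ be the space of functions of $t$ spanned by the coordinates of $v_t$. Consider the square linear system for $e\in\mathcal F_0^m$ given by

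$$
\sum_t f(t)\,(e_t-\beta A_te_{t+1})=0\qquad\text{for all }f\in\mathcal F_0. \tag{10}
$$

In the triangular coordinates, this system is block triangular with square diagonal blocks. One of these blocks annihilates $v\ne0$. The system is therefore singular, and we fix a solution $e\ne0$. It satisfies $e_{t+N}=-e_t$.

*The environment and basis.* There is a state $o$, and there are two states $t$ and $\bar t$ for each residue $t$. From $t$ or $\bar t$, the chain moves to the unbarred state $t+1$ with probability $\beta/\alpha$, and otherwise to $o$. From $o$ it moves to a uniformly chosen barred state.

The chain is irreducible. It is aperiodic because it has cycles of lengths 2 and 3. By rotational symmetry, $\pi(t)$ and $\pi(\bar t)$ do not depend on $t$.

Extend each $f\in\mathcal F_0$, and hence $e$, by $f(\bar t)=f(t)$ and $f(o)=0$. The common basis consists of the constant function and a basis of $\mathcal F_0$.

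*The two problems.* At $o$ and at barred states, let $G=0$. At the unbarred state $t+1$, let $G=0$ for the actions that define $A_t$, and $G=-3\max_s|e_s|$ for all others. Then

$$
T_{t+1}(\pm e_{t+1})=\pm A_te_{t+1}.
$$

Define

$$
g^\pm(x)=\pm e(x)-\alpha\sum_yP_{xy}T_y(\pm e(y)).
$$

The Q-functions of the resulting two problems are $e$ and $-e$, and both lie in the span of the basis.

Put $D(y)=T_y(e(y))-T_y(-e(y))$, so that $g^+-g^-=2e-\alpha PD$. Since $D(o)=0$, this difference equals $2(e_t-\beta A_te_{t+1})$ at both $t$ and $\bar t$. By (10), each of its components is orthogonal to $\mathcal F_0$.

Its mean under $\pi$ is that of $2e-\alpha D$. This mean is zero, because the shift by $N$ preserves $\pi$ and $G$ and reverses the signs of $e$ and $D$. Thus $\Pi g^+=\Pi g^-$. The two operators $\Pi F$ coincide, and both $e$ and $-e$ solve (2) in each problem.

*The optimal policies differ.* Suppose that $p_{iu}'e_t$ were independent of $u$ for all $i$ and $t$. We could then replace every $A_t$ in (10) by one fixed $A\in\mathcal A$. This would give $e=\beta(A\otimes J)e$, where $J$ is the cyclic shift followed by orthogonal projection onto $\mathcal F_0$. Both $A$ and $J$ have spectral radius at most 1, so $e=0$, a contradiction.

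Hence, for some $i$ and $t$, the maximizers and minimizers of $u\mapsto p_{iu}'e_t$ are disjoint. These are the optimal actions at $(\bar t,i)$ in the two problems. This proves (b).

*Divergence.* Now leave exactly one action available at each state and mode, with reward zero. At $t+1$, use the actions of $A_t$. At $o$ and the barred states, use those of one fixed member of $\mathcal A$. Write $A(y)$ for the matrix used at $y$, and $(AQ)(y)=A(y)Q(y)$.

The linear map $Q\mapsto\Pi(Q-\alpha P(AQ))$ acts on the span of the basis. It annihilates $e$, by (10) and the same sign symmetry. Choose a nonzero $g=R_g\phi$ in the span that is orthogonal to the range of this map. Then

$$
\langle g,FQ-Q\rangle=\|g\|^2>0
$$

for every $Q$ in the span, so (2) has no solution. For any invertible gain $W$, Lemma 1(b) applies with $\zeta(R)=\operatorname{tr}(R_g'W^{-1}R)$. This proves (c).

Finally, if $\alpha_c>\beta$, then any $\alpha\in(\beta,\alpha_c)$ would contradict the uniqueness in Theorem 1(a). ∎

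To finish the proof of Theorem 1, let $\alpha>\alpha_c$ and choose $\beta\in(\alpha_c,\alpha)$. Take a triangular form with irreducible block families. By Lemma 3, one of them has no $\beta$-multiplier, and Lemma 4 applies. ∎

### 4.5 REVERSIBILITY

By repeating a periodic sequence many times, we see that (4) implies

$$
\sum_{t=1}^Nv_t'W(v_t-\beta B_tv_{t+1})\ge0\qquad\text{whenever }v_{N+1}=v_1, \tag{11}
$$

for all $B_t$ in the family.

**Lemma 5** *If a family contains $I$ and has a 1-multiplier $W$, then $W$ is symmetric, and $(Bv)'W(Bv)\le v'Wv$ for every member $B$ and every $v$.*

*Proof.* Subdivide the segment from $a$ to $b$, and use $B_t=I$ along it. As the mesh tends to zero, the contribution of this segment to (11) tends to $\frac12(a+b)'W(a-b)$.

The triangle with successive vertices $0,a,b$ therefore gives $b'Wa-a'Wb\ge0$. Interchanging $a$ and $b$ proves symmetry.

Next follow the segment from $v$ to $Bv$, and close the cycle in one step using the matrix $B$. The closing term is $(Bv)'W(Bv-Bv)=0$. The segment contributes $\frac12(v'Wv-(Bv)'W(Bv))$, which must therefore be nonnegative. ∎

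We now prove Theorem 2. By Theorem 1, each of (c) and (d) implies (b). It remains to show that (b) implies (a), and that (a) implies the other assertions.

*Necessity of reversibility.* Assume $\alpha_c=1$. Ordering the classes topologically gives a triangular form. Fix a class $C$ with at least two modes, and let $\ell_{iu}$ be the restriction of $\delta_i-p_{iu}$ to $C$. Because all other modes can wait, the block family of $C$ contains $I$ and every matrix $I-\delta_i\ell_{iu}'$.

Let

$$
Z=\{z\in\mathbb R^C:\ell_{iu}'z=0\text{ for all }i\in C,\ u\in U(i)\}.
$$

The block family fixes $Z$ pointwise. No $\delta_i$ belongs to $Z$, because $i$ has an incoming arc from another mode of $C$.

We claim that the induced family on $\mathbb R^C/Z$ is irreducible. If an invariant subspace contains some $v$ with $\ell_{iu}'v\ne0$, then it contains $\delta_i$. If $j\neq i$ has an arc to $i$, then $\ell_{j\bar u}'\delta_i\ne0$ for some action $\bar u$, so the subspace contains $\delta_j$ too. By strong connectivity it is all of $\mathbb R^C$, which proves the claim.

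This quotient is a block of a refined triangular form. By Lemma 4, it has a $\beta$-multiplier for every $\beta<1$. Normalize these multipliers to have norm one and take a limit point as $\beta\to1$. By Lemma 2(a), the limit is a 1-multiplier.

Apply Lemma 5 and pull the quadratic form back to $\mathbb R^C$. We obtain a symmetric positive semidefinite matrix $H$ with kernel $Z$, whose quadratic form is not increased by any $I-\delta_i\ell_{iu}'$. In particular $H_{ii}>0$, and

$$
H_{ii}(\ell_{iu}'v)^2\le2(\ell_{iu}'v)(Hv)_i\qquad\text{for all }v. \tag{12}
$$

Put $\theta_{iu}=1-p_{iu}(i)$. If $\theta_{iu}=0$, then $\ell_{iu}=0$. Otherwise, substitute $v=\delta_i+sw$ in (12), with $\ell_{iu}'w=0$. Since $s$ is an arbitrary real number, $(Hw)_i=0$. Hence the $i$th row of $H$ is a multiple of $\ell_{iu}'$. In both cases,

$$
\ell_{iu}(j)=\theta_{iu}H_{ij}/H_{ii}\qquad(j\in C).
$$

Set $\lambda_i=H_{ii}$ and $M=I-\Lambda^{-1}H$. Then $M$ has zero diagonal and (6) holds, with detailed balance expressing the symmetry of $H$. Each $i\in C$ has an action with $\theta_{iu}>0$. For this action, $M_{ij}=p_{iu}(j)/\theta_{iu}$ when $j\ne i$, so $M$ is substochastic.

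*Sufficiency.* For a class satisfying (6), let $H=\Lambda(I-M)$. This matrix is symmetric, and

$$
v'Hv=\frac12\sum_{i,j}\lambda_iM_{ij}(v_i-v_j)^2+\sum_i\lambda_i\Big(1-\sum_jM_{ij}\Big)v_i^2 .
$$

Thus $0\le v'Hv\le2v'\Lambda v$. Since the class is connected, $H$ is positive definite unless $M$ is stochastic. In that case its kernel consists of the constant vectors.

Every matrix in the block family has the form $B=I-\Theta(I-M)$, where $\Theta$ is diagonal with entries in $[0,1]$. With $w=\Theta(I-M)v$, we have $w'Hv\ge w'\Lambda w$. Therefore

$$
(Bv)'H(Bv)=v'Hv-2w'Hv+w'Hw\le v'Hv. \tag{13}
$$

When $M$ is stochastic, we split the block into the constants, which $B$ fixes, and the quotient by the constants. We obtain a triangular form with at most $m$ blocks, each nonexpansive in a Euclidean norm.

Rescale the blocks as in Lemma 3, taking $\epsilon$ to be a sufficiently small constant times $1-\alpha$. This gives a symmetric positive definite $W$ such that, with $\rho=(1+\alpha)/2$,

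$$
\alpha^2(Av)'W(Av)\le\rho^2v'Wv\qquad(A\in\operatorname{conv}\mathcal A). \tag{14}
$$

The condition number of $W^{1/2}$ is $O((1-\alpha)^{1-m})$. By the Cauchy–Schwarz inequality, $W$ is a symmetric $(\alpha/\rho)$-multiplier. Since $\alpha/\rho>\alpha$ and $\alpha<1$ was arbitrary, (b) holds. Theorem 1(a) then gives (c) and (d).

For the error bounds we use the argument of Tsitsiklis and Van Roy (1999). By (1), (14) and Jensen's inequality, $F$ is a $\rho$-contraction in $\|\cdot\|_W$. The limit $\hat Q=\Phi r^*$ is the projection of $F\hat Q$ in that norm. The Pythagorean theorem gives

$$
\|\hat Q-Q^*\|_W^2\le\rho^2\|\hat Q-Q^*\|_W^2+\min_r\|\Phi r-Q^*\|_W^2. \tag{15}
$$

Converting to $\|\cdot\|$ gives $\kappa=O((1-\alpha)^{1/2-m})$. For a single class with $M$ not stochastic, (13) gives (14) with $W=H$ and $\rho=\alpha$. Then (15) yields (7). ∎

### 4.6 OPTIMAL SWITCHING

We prove Theorem 3. Put $\nu=\lfloor m^2/4\rfloor/m$ and $\beta_0=2/(1+\sqrt{2\nu})$, so that $\beta_0\le1$.

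Every $A\in\mathcal A$ fixes the constant vectors, and this block has the 1-multiplier $1$. Identify the quotient with the space $\mathcal V$ of vectors whose entries sum to zero. The block family on $\mathcal V$ is irreducible, since it contains all permutations of the coordinates.

*The lower bound.* For $v\in\mathcal V$, let $a(v)$ be the sum of its positive entries, and let $b(v)=\max_iv_i-\min_iv_i$. With $s=\sqrt{2/\nu}$,

$$
w'Av\le a(w)b(v)\le\tfrac12\big(s\,a(w)^2+b(v)^2/s\big)\qquad(w,v\in\mathcal V). \tag{16}
$$

For $v\neq0$, write $a(v)=f'v$ and $b(v)=q'v$. Here $f$ is the indicator of the positive entries of $v$, minus its mean, and $q=\delta_i-\delta_j$ for a largest entry $i$ and a smallest entry $j$. Then $|f|^2\le\nu$, $|q|^2=2$ and $f'q=1$.

The Gram matrix of $\sqrt s\,f$ and $q/\sqrt s$ has diagonal entries at most $\sqrt{2\nu}$ and off-diagonal entries 1. Hence

$$
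s\,a(v)^2+b(v)^2/s\le(1+\sqrt{2\nu})|v|^2 .
$$

Summing (16) along a sequence shows that the identity is a $\beta_0$-multiplier on $\mathcal V$. Lemma 3 gives symmetric multipliers for $\mathcal A$ at every $\beta<\beta_0$. Thus $\alpha_c\ge\beta_0$, and Theorem 1(a) gives the assertion about plain Q-learning for $\alpha<\beta_0$.

*The upper bound.* Suppose the block family on $\mathcal V$ has a $\beta$-multiplier. The family is invariant under conjugation by permutations, so we may average the multiplier over them. A permutation-invariant bilinear form on $\mathcal V$ is a multiple of the usual inner product. The identity is therefore a $\beta$-multiplier.

Choose a set $X$ of $\lfloor m/2\rfloor$ modes, a mode $i\in X$, and a mode $j\notin X$. Let $f$ be the centered indicator of $X$, so that $|f|^2=\nu$, and let $q=\delta_i-\delta_j$. Let $A$ send the modes in $X$ to $i$ and the others to $j$. For $v=f/|f|+q/|q|$,

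$$
\frac{v'Av}{|v|^2}=\frac{(f'v)(q'v)}{|v|^2}=\frac{|f||q|+f'q}{2}=\frac1{\beta_0}.
$$

Inequality (11) with $N=1$ gives $\beta\le\beta_0$. By Lemma 4, $\alpha_c\le\beta_0$. ∎

### 4.7 CONCAVE STORAGE

We prove Theorem 4. Here

$$
T_y(q)_i=\max\{G(y,k)+q_j:j+k=i\}.
$$

If $q$ is concave, this expression is concave in $i\in[-a_y,m+b_y]$. Its increments are those of $q$ and $G(y,\cdot)$, merged in decreasing order. Thus $F$ preserves concavity, $Q^*(x)$ is concave in the level, and $\Delta T_y(Q^*(y))=\hat T_y(\Delta Q^*(y))$. It follows that $\Delta Q^*$ is a fixed point of

$$
(\hat FV)(x)=\Delta g(x)+\alpha\sum_yP_{xy}\hat T_y(V(y)).
$$

By the rearrangement inequality, sorting does not increase Euclidean distance. Neither does appending the same entries to two lists, or deleting the same positions from both. So $\hat T_y$ is nonexpansive, and $\hat F$ is an $\alpha$-contraction in $\|\cdot\|$.

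This gives (8) for $\hat F$, with $W=I$ and $\beta=1$, and convergence follows as in Section 4.2. The error bound follows as in (15), with $\rho=\alpha$. ∎

## 5 CONCLUSION

For control in an exogenous environment, one inequality on the controlled transition matrices determines the range of discount factors in which Q-learning can be made to work with every linear approximator. When waiting is possible, a guarantee for all rewards and all discount factors holds exactly for reversible structures. Optimal stopping is the one-mode member of this family.

Three questions remain. We have not decided the boundary case $\alpha=\alpha_c<1$. We do not know whether symmetric multipliers, and with them plain Q-learning, reach the threshold for every structure. Finally, Theorem 1(b) concerns methods determined by the projected Bellman operator. It does not exclude algorithms that use further statistics, such as multistep returns or nonlinear test functions.

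## References

Baird, L. (1995) "Residual Algorithms: Reinforcement Learning with Function Approximation," *Proceedings of the 12th International Conference on Machine Learning*.

Benveniste, A., Métivier, M., & Priouret, P. (1990) *Adaptive Algorithms and Stochastic Approximations*. Springer.

Bertsekas, D. P. (2011) "Temporal Difference Methods for General Projected Equations," *IEEE Transactions on Automatic Control*, vol. 56.

Bhandari, J., Russo, D., & Singal, R. (2018) "A Finite Time Analysis of Temporal Difference Learning with Linear Function Approximation," arXiv:1806.02450.

Brennan, M. J. & Schwartz, E. S. (1985) "Evaluating Natural Resource Investments," *Journal of Business*, vol. 58.

Carmona, R. & Ludkovski, M. (2008) "Pricing Asset Scheduling Flexibility Using Optimal Switching," *Applied Mathematical Finance*, vol. 15.

Chen, S., Devraj, A. M., Bušić, A., & Meyn, S. (2019) "Zap Q-Learning for Optimal Stopping Time Problems," arXiv:1904.11538.

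Choi, D. & Van Roy, B. (2006) "A Generalized Kalman Filter for Fixed Point Approximation and Efficient Temporal-Difference Learning," *Discrete Event Dynamic Systems*, vol. 16.

de Farias, D. P. & Van Roy, B. (2000) "On the Existence of Fixed Points for Approximate Value Iteration and Temporal-Difference Learning," *Journal of Optimization Theory and Applications*, vol. 105.

Kolter, J. Z. (2011) "The Fixed Points of Off-Policy TD," *Advances in Neural Information Processing Systems 24*.

Lee, D. & He, N. (2019) "A Unified Switching System Perspective and O.D.E. Analysis of Q-Learning Algorithms," arXiv:1912.02270.

Lee, D. & Lim, H.-D. (2026) "A Switching System Theory of Q-Learning with Linear Function Approximation," arXiv:2605.11021.

Megretski, A. & Treil, S. (1993) "Power Distribution Inequalities in Optimization and Robustness of Uncertain Systems," *Journal of Mathematical Systems, Estimation, and Control*, vol. 3.

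Mehta, P. & Meyn, S. (2026) "Optimistic Training and Convergence of Q-Learning – Extended Version," arXiv:2602.06146.

Melo, F. S., Meyn, S. P., & Ribeiro, M. I. (2008) "An Analysis of Reinforcement Learning with Function Approximation," *Proceedings of the 25th International Conference on Machine Learning*.

Nascimento, J. & Powell, W. B. (2013) "An Optimal Approximate Dynamic Programming Algorithm for Concave, Scalar Storage Problems with Vector-Valued Controls," *IEEE Transactions on Automatic Control*, vol. 58.

Ollivier, Y. (2018) "Approximate Temporal Difference Learning Is a Gradient Descent for Reversible Policies," arXiv:1805.00869.

Robbins, H. & Siegmund, D. (1971) "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics*. Academic Press.

Rockafellar, R. T. (1966) "Characterization of the Subdifferentials of Convex Functions," *Pacific Journal of Mathematics*, vol. 17.

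Tsitsiklis, J. N. & Van Roy, B. (1997) "Approximate Solutions to Optimal Stopping Problems," *Advances in Neural Information Processing Systems 9*.

Tsitsiklis, J. N. & Van Roy, B. (1999) "Optimal Stopping of Markov Processes: Hilbert Space Theory, Approximation Algorithms, and an Application to Pricing High-Dimensional Financial Derivatives," *IEEE Transactions on Automatic Control*, vol. 44.

Watkins, C. J. C. H. & Dayan, P. (1992) "Q-Learning," *Machine Learning*, vol. 8.

Zhang, S., Yao, H., & Whiteson, S. (2021) "Breaking the Deadly Triad with a Target Network," *Proceedings of the 38th International Conference on Machine Learning*.
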